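# Exact Memorization by High-dimensional (Group) Adversarial Training in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training under $\ell_\infty$-perturbation is known to predict at the rate of the LASSO in sparse linear regression. This paper shows that, under the same tuning, it also fits some noisy training responses exactly, and determines how many and which. The number of such samples is approximately binomial, with one trial per selected variable and an explicit success probability. The samples themselves approximately form a thinned determinantal process governed by the hat matrix. For signals of constant norm with equal coefficient magnitudes, memorization begins at sparsity of order $(n/\log p)^{1/3}$, with a Poisson limit at the threshold. Group adversarial training obeys a similar law and memorizes fewer samples when the groups are large.

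## 1 Introduction

Adversarial training fits a model against the worst perturbation of each input. In linear regression under $\ell_\infty$-perturbation, the estimator is

$$\widehat\beta\in\arg\min_\beta\sum_{i=1}^n\max_{\|\Delta\|_\infty\le\delta}\big((X_i+\Delta)^\top\beta-Y_i\big)^2. \tag{1}$$

Xie and Huo (2024a) proved that, for $\delta\asymp\sqrt{\log p/n}$ and an $s$-sparse parameter of bounded norm, its prediction error is $O(s\log p/n)$ under a restricted eigenvalue condition. They also introduced a group version with a better bound under group sparsity. Their analysis is motivated by writing the objective as

$$\|Y-X\beta\|_2^2+2\delta\,\|\beta\|_1\,\|Y-X\beta\|_1+n\delta^2\|\beta\|_1^2 .$$

The middle term contains two $\ell_1$-norms. The first sets coefficients to zero and explains the analogy with the LASSO. The second can set *residuals* to zero. We call sample $i$ *memorized* if $X_i^\top\widehat\beta=Y_i$, and we ask: **does well-tuned adversarial training memorize any samples, and if so, how many and which?**

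The answer is governed by

$$\theta=\frac{\delta\|\widehat\beta\|_1}{\delta\|\widehat\beta\|_1+\sigma\sqrt{\pi/2}}, \tag{2}$$

where $\sigma$ is the noise level. Suppose $m$ variables are selected. Given $\widehat\beta$, the memorized set is approximately generated in two steps. First, choose $m$ samples with probability proportional to the squared determinant of their selected features. Then keep each of them independently with probability $\theta$. Thus about $\theta m$ samples are memorized, and each sample's chance is about $\theta$ times its leverage. We prove non-asymptotic versions of these statements for fixed designs, under a localization condition that we verify for deterministic and random designs with $p>n$.

These results have three implications. First, for signals of constant norm with equal coefficient magnitudes, the count is of order $\sqrt{s^3\log p/n}$, so it can diverge while the prediction error vanishes. Second, group adversarial training reduces the count by a factor whose order is the square root of its gain in the prediction bound. Third, memorized samples can be recognized from the fitted model without false positives. If their features are discrete, the model and the response determine all their selected features.

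### 1.1 Related Work

The two extremes of our question are known. Ribeiro et al. (2023) show that (1) interpolates all samples when $X$ has full row rank and $\delta$ is small, and returns zero when $\delta$ is large. Stefansson et al. (2026) extend both facts, and the prediction bounds, to Wasserstein robust regression. Xie and Huo (2024b) derive the limiting law of $\widehat\beta$ in fixed dimension. Proportional asymptotics, as in Javanmard et al. (2020), concern random designs and effects at the scale of the whole sample, whereas our counts are $o(n)$. To our knowledge, the zero residuals of a consistent adversarial training estimator have not been studied.

Song et al. (2019) observed that adversarial training can make membership inference easier, and Hayes (2020) analyzed this through overfitting. The mechanism here is an atom in the law of a training residual.

The closest mathematical precedent is quantile regression. Its finite-sample density contains a determinant (Koenker and Bassett, 1978), and Knight (2008) derives the limiting law of its interpolated covariates in fixed dimension. There the number of interpolated samples equals the dimension. In (1) that number is random, the weight of the nonsmooth loss depends on the solution, and the variables are selected from the data.

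Our proof compares the probabilities of two memorized sets that differ in one sample. Such comparisons are the basis of Stein's method for binomial laws and point processes (Ehm, 1991; Schuhmacher and Stucki, 2014). We combine them with a Poincaré inequality for determinantal processes. Inequalities of that kind are known (Chen et al., 2025), and we include a short proof by the method of Boudou et al. (2006). The main new step is Lemma A.3, which changes the status of one sample while keeping $\widehat\beta$ exactly fixed.

### 1.2 Notations and Preliminaries

The rows of $X\in\mathbb R^{n\times p}$ are $X_i^\top$, and $n\ge3$. We write $X_A$ for the columns in $A$, and $X_{IA}$ for their rows in $I$. The letters $c_0$ and $C$ denote a small and a large absolute constant, and $C$ may change between lines. In asymptotic arguments, $C$ may also depend on the fixed bounds in the hypotheses. We write $\mathcal L$ for a law and $d_{\rm TV}$ for total variation distance.

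For $0\preceq K\preceq I_n$, the determinantal process $\mathrm{DPP}(K)$ is the law of a random set that contains each $I\subset\{1,\dots,n\}$ with probability $\det K_{II}$. We use two standard facts (Kulesza and Taskar, 2012). Its size is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$. If $K=P(I_n+P)^{-1}$ with $P\succeq0$, the probability that the set equals $I$ is proportional to $\det P_{II}$.

**Assumption 1.1 (Gaussian linear model).** The design is fixed and $Y=X\beta_*+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The vector $\beta_*$ is supported in a deterministic set $S$ of size $s\ge1$, and $X_S$ has full column rank.

Let $H$ be the projection onto the column space of $X_S$. The leverages are $h_i=H_{ii}$, and $h=\max_ih_i\ge s/n$. Random designs are treated by conditioning.

### 1.3 Organization of this Paper

Section 2 treats $\ell_\infty$-perturbation and Section 3 treats group perturbation. Section 4 gives the privacy implications, and Section 5 discusses limitations. The proofs are in the appendix.

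## 2 $\ell_\infty$-Adversarial-Trained Linear Regression

This section defines the memorized set, gives its law, and derives the threshold.

### 2.1 Problem Formulation

Put $N(\beta)=\delta\|\beta\|_1$. Carrying out the maximization in (1), as in Proposition 1 of Ribeiro et al. (2023), shows that $\widehat\beta$ minimizes

$$F(\beta)=\frac12\sum_{i=1}^n\big(|Y_i-X_i^\top\beta|+N(\beta)\big)^2. \tag{3}$$

The memorized set is $Z=\{i:X_i^\top\widehat\beta=Y_i\}$. Let $A$ be the support of $\widehat\beta$, let $H_A$ project onto the column space of $X_A$, and put $m=\operatorname{rank}X_A$. Define

$$\kappa=\max_{v\ne0,\ \operatorname{supp}v\subset S}\frac{\sqrt n\,N(v)}{\|Xv\|_2},\qquad B=1+\frac{N(\beta_*)}\sigma,$$

$$\tau=\frac{N(\beta_*)}\sigma+B\kappa\Big(\kappa+\sqrt{\frac sn}\Big),\qquad \eta^2=B^2h\Big(\log^3n+\frac{n\kappa^2}s\Big). \tag{4}$$

The quantity $\tau$ bounds the typical size of $\theta$ up to a constant, and $\eta$ will be the relative error.

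### 2.2 Memorization Analysis

**Assumption 2.1 (Localization).** With probability at least $1-n^{-5}$, every minimizer of (3) is supported in $S$ and satisfies $\|X(\widehat\beta-\beta_*)\|_\infty\le\sigma/4$.

The selected set may be any random subset of $S$, and no lower bound on the signal is required.

**Theorem 2.2 (Memorization Law for Adversarial Training).** Suppose Assumptions 1.1 and 2.1 hold and $\eta\le c_0$. Then, with $\theta$ as in (2):

(a) $\ \mathbb E\big||Z|-\theta m\big|\le C\big(\sqrt{s\tau}+\eta s\tau+n^{-4}\big)$.

(b) $\ \mathbb E\,d_{\rm TV}\big(\mathcal L(Z\mid\widehat\beta),\mathrm{DPP}(\theta H_A)\big)\le C\big(\eta\sqrt{s\tau}+n^{-2}\big)$. The same bound holds for the distance between $\mathcal L(|Z|\mid\widehat\beta)$ and $\mathrm{Binomial}(m,\theta)$.

(c) For every $i$, $\ \big|\mathbb P(i\in Z)-\mathbb E[\theta(H_A)_{ii}]\big|\le C\tau h_i\big(\eta+s\eta^2+\eta\sqrt{s\tau}\big)+Cn^{-5}$.

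**Remark 2.3.** Suppose the design has bounded entries and satisfies a restricted eigenvalue condition, $B=O(1)$, and $\delta\asymp\sqrt{\log p/n}$. Then $\eta^2=O(s\ell/n)$, where $\ell=\log^3n+\log p$. Part (a) therefore applies up to nearly linear sparsity. The error in (b) and the relative error in (c) vanish when $s^2\ell=o(n)$.

We next verify the hypotheses in two standard settings. Put $c_*=\sqrt{2/\pi}-1/10$.

**Proposition 2.4.** Let $n\to\infty$ with $p>n$. In each case below, Assumption 2.1 eventually holds, $\eta\to0$, $B=O(1)$, and the smallest eigenvalue of $X_S^\top X_S/n$ is bounded away from zero.

(a) *Deterministic design.* The entries are uniformly bounded, the columns have norm at most $\sqrt n$, and the eigenvalue bound holds. For a fixed $\alpha>0$, every column $x$ outside $S$ satisfies the irrepresentable condition $\|(X_S^\top X_S)^{-1}X_S^\top x\|_1\le1-\alpha$. Also $\|\beta_*\|_2=O(\sigma)$, $s^{5/2}\log p=o(n)$, and $\delta=c_1\sqrt{\log p/n}$ for a fixed $c_1\ge10/\alpha$.

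(b) *Random design.* The entries are i.i.d. standard Gaussian or Rademacher, $\delta\|\beta_*\|_1=O(\sigma)$, and $s\log p\,\log^3n=o(n)$. The magnitude is that of Xie and Huo (2024a): $\delta=c_1\sqrt{\log p/n}$ with $c_1=4/c_*$. In this case the conclusions hold on a set of designs whose probability tends to one.

When the coefficients are detectable, the count has a deterministic approximation.

**Corollary 2.5.** Suppose the conclusions of Proposition 2.4 hold, $n\delta^2\ge1$, and $\min_{j\in S}|\beta_{*j}|/(\sigma\delta)\to\infty$. Put

$$\theta_*=\frac{N(\beta_*)}{N(\beta_*)+\sigma\sqrt{\pi/2}},\qquad\lambda=s\theta_* . \tag{5}$$

(a) If $\lambda\to\infty$, then $|Z|/\lambda\to1$ in probability.

(b) If $\lambda\to\lambda_0\in[0,\infty)$ and $\theta_*\to0$, then $|Z|$ converges in law to $\mathrm{Poisson}(\lambda_0)$.

(c) If $s\eta^2\to0$ and $\mathbb P(A=S)\to1$, then $\mathbb P(i\in Z)=(1+o(1))\theta_*h_i+O(n^{-5})$, uniformly in $i$.

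**Corollary 2.6 (Threshold).** In either setting of Proposition 2.4, let $|\beta_{*j}|=R\sigma/\sqrt s$ for $j\in S$, with $R>0$ fixed. Then Corollary 2.5 applies, $\theta_*\to0$, and

$$\lambda\sim c_1R\sqrt{\frac{2s^3\log p}{\pi n}}. \tag{6}$$

Thus $\mathbb P(Z=\emptyset)\to1$ when $s\ll(n/\log p)^{1/3}$, while $|Z|\to\infty$ in probability when $s\gg(n/\log p)^{1/3}$.

**Remark 2.7.** The LASSO, group LASSO and square-root LASSO almost surely memorize nothing when they are supported in $S$. Their fits on $S$ are functions of $HY$ and $\|Y-HY\|_2$. Given these, $Y-HY$ is uniform on a sphere, and its coordinates have no atoms when $h<1$ and $n-s\ge2$.

## 3 Group Adversarial Training

This section extends the law to group perturbation and compares the two procedures.

### 3.1 Problem Formulation

Partition the variables into groups $G_1,\dots,G_L$, and write $\beta^l$ for the block of $\beta$ on $G_l$. The $(2,\infty)$-perturbation of Xie and Huo (2024a) allows $\|\Delta^l\|_2\le\delta_l$ for every $l$, where $\delta_l$ is their $\delta/\omega_l$. The estimator minimizes (3) with

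$$N(\beta)=\sum_{l=1}^L\delta_l\|\beta^l\|_2 .$$

Now $S$ is a union of groups and $A$ is the union of the selected groups. We keep the definitions of $Z,m,\kappa,B,\tau,\eta$. The new feature is that $N$ is curved. Its Hessian $Q$ at $\widehat\beta$, in the coordinates $A$, is block diagonal with blocks

$$Q^l=\frac{\delta_l}{\|\widehat\beta^l\|_2}\Big(I_{|G_l|}-\frac{\widehat\beta^l\widehat\beta^{l\top}}{\|\widehat\beta^l\|_2^2}\Big).$$

Define

$$q=\sqrt{\frac2\pi}\,\frac{N(\widehat\beta)}\sigma,\qquad\theta=\frac q{1+q},\qquad\Lambda=\|Y-X\widehat\beta\|_1+nN(\widehat\beta),$$

$$M=X_A(X_A^\top X_A+\Lambda Q)^{-1}X_A^\top,\qquad K=qM(I_n+qM)^{-1}.$$

We use a pseudoinverse if necessary, and set $M=0$ if $\widehat\beta=0$. For singleton groups, $Q=0$, $M=H_A$ and $K=\theta H_A$.

### 3.2 Memorization Analysis

**Theorem 3.1 (Memorization Law for Group Adversarial Training).** Suppose Assumptions 1.1 and 2.1 hold and $\eta\le c_0$. Then:

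(a) $\ \mathbb E\big||Z|-\theta m\big|\le C\big(\sqrt{s\tau}+\eta s\tau+n^{-4}\big)+\mathbb E[\theta(m-\operatorname{tr}M)]$.

(b) $\ \mathbb E\,d_{\rm TV}\big(\mathcal L(Z\mid\widehat\beta,\Lambda),\mathrm{DPP}(K)\big)\le C\big(\eta\sqrt{s\tau}+n^{-2}\big)$.

(c) For every $i$, $\ |\mathbb P(i\in Z)-\mathbb EK_{ii}|\le C\tau h_i\big(\eta+s\eta^2+\eta\sqrt{s\tau}\big)+Cn^{-5}$.

For the rest of this section, all groups have size $k$ and radius $\delta_l=\delta$, and $S$ consists of $g$ groups. Thus $s=gk$ and $p=Lk$.

**Proposition 3.2.** Let $n\to\infty$ with $p>n$, and let the design be as in Proposition 2.4(b). Use the tuning of Xie and Huo (2024a),

$$\delta=\frac2{c_*}\sqrt{\frac{3k+9\log L}n}.$$

If $N(\beta_*)=O(\sigma)$ and $(s+g\log L)\log^3n=o(n)$, then the conclusions of Proposition 2.4 hold on a set of designs whose probability tends to one.

**Corollary 3.3.** Suppose those conclusions hold, $n\delta^2\ge k$, and $\min_{G_l\subset S}\|\beta_*^l\|_2/(\sigma\delta)\to\infty$. Then Corollary 2.5(a) and (b) hold, with the group norm in (5). In the setting of Proposition 3.2, the signal of Corollary 2.6 gives

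$$\lambda\sim\frac{2R}{c_*}\sqrt{\frac2\pi}\;s\,\sqrt{\frac{3s+9g\log L}n}. \tag{7}$$

With $c_1=4/c_*$, the ratio of (7) to (6) is $\sqrt{(3s+9g\log L)/(4s\log p)}$. Up to a constant, this is the square root of the ratio of the two prediction bounds of Xie and Huo (2024a). It tends to zero when $k\to\infty$. For $k\gtrsim\log L$, the memorization threshold rises to $s\asymp n^{1/3}$.

## 4 Privacy Implications

A fresh sample from the model has a nonzero residual almost surely. The rule that declares a sample to be a training member when its residual is zero therefore makes no false claims, and it identifies exactly the set $Z$. Theorems 2.2 and 3.1 give its power for each sample. Discrete features allow more.

**Proposition 4.1 (Reconstruction).** Assume the conditions of Theorem 2.2 or 3.1, and suppose the entries of $X$ lie in a countable set $\mathcal X$. With probability at least $1-n^{-5}$, the following holds for every $i$. The equation $x^\top\widehat\beta_A=Y_i$, with unknown $x\in\mathcal X^A$, has no solution if $i\notin Z$. If $i\in Z$, its only solution is the vector of selected features of sample $i$.

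This is an identifiability statement in exact arithmetic. We make no claim about the cost of solving the equation.

## 5 Discussions

Adversarial training and the LASSO have comparable prediction bounds, but adversarial training also reproduces a predictable number of noisy responses exactly. Our localization assumption asks for more than a restricted eigenvalue condition. In particular, the results do not cover tunings that select false variables throughout a design with $p>n$. We also do not claim that the sparsity range for total variation convergence is optimal. A natural next step is to follow the memorized set as $\delta$ decreases to the point of full interpolation.

# Appendix

By scaling, take $\sigma=1$. We use two concentration inequalities.

- **(C1)** Let $\xi$ have independent coordinates with $\mathbb Ee^{t\xi_j}\le e^{t^2/2}$ for all $t$, and let $P$ be an orthogonal projection of rank $d$. Then $\mathbb P(\|P\xi\|_2^2>2d+3t)\le e^{-t}$ (Hsu et al., 2012).
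- **(C2)** Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\mathbb E\Sigma\succeq\mu I_d$. Then $\Sigma\succeq(\mu/2)I_d$ except with probability $de^{-\mu/(8b)}$ (Tropp, 2012).

## A Proof of Theorems 2.2 and 3.1

Theorem 2.2 is Theorem 3.1 for singleton groups. In that case $K$ does not depend on $\Lambda$, so convexity of $d_{\rm TV}$ removes the conditioning on $\Lambda$.

It suffices to treat the minimizer of $F$ over vectors supported in $S$. This minimizer is unique by Lemma A.1, and it equals the original estimator outside an event of probability $n^{-5}$. The replacement changes each expectation in (a) by at most $n^{-4}$, and the left side of (c) by at most $2n^{-5}$. The left side of (b) is the distance between two joint laws of $(\widehat\beta,\Lambda,\text{set})$, so it also changes by at most $2n^{-5}$.

From now on, $\widehat\beta$ is the restricted minimizer. Except in Appendix B, $X$ means $X_S$. The rows of $X_S$ are $x_j^\top$. For a parameter $\beta$, which is $\widehat\beta$ in probability statements, write

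$$a=N(\beta),\qquad e=X(\beta-\beta_*),\qquad r=Y-X\beta=\epsilon-e .$$

Put $a_*=N(\beta_*)$. Since $h\ge s/n$, definition (4) gives $B\kappa\le\eta$ and $B\sqrt h\le\eta$. Hence $\tau\le B$ when $\eta\le c_0$.

Let $\operatorname{soft}_a(t)=\operatorname{sign}(t)(|t|-a)_+$, applied coordinatewise. By the subdifferential chain rule, $\beta$ minimizes $F$ exactly when some $u\in\mathbb R^n$ satisfies

$$r=\operatorname{soft}_a(u),\qquad X^\top u\in\Lambda\,\partial N(\beta),\qquad\text{where }\Lambda=\sum_j\max(|u_j|,a). \tag{8}$$

We first prove four lemmas.

**Lemma A.1 (Error Bounds).** Suppose $\kappa\le1/2$. Then $\widehat\beta$ is unique, and for every $\beta$ and $\xi\in\partial F(\beta)$,

$$\|X(\widehat\beta-\beta)\|_2\le4\sup_{v\ne0}\frac{\xi^\top v}{\|Xv\|_2}. \tag{9}$$

Moreover, $\mathbb E\|e\|_2^2\le CB^2(s+n\kappa^2)$ and $\mathbb Ea^2\le C\tau^2$. With probability at least $1-n^{-20}$,

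$$\|e\|_2^2\le CB^2(s+\log n+n\kappa^2),\qquad a\le\Lambda/n\le CB .$$

*Proof.* Put $\psi_j=|r_j|+N(\beta)$. Along a line with direction $v$, each $\psi_j$ is convex and nonnegative. So the distributional second derivative of $\psi_j^2/2$ is at least $(\psi_j')^2$. Almost everywhere on the line,

$$\|\psi'\|_2\ge\|Xv\|_2-\sqrt nN(v)\ge\|Xv\|_2/2 .$$

Thus $F(\beta)-\|X\beta\|_2^2/8$ is convex, which gives uniqueness and (9).

Apply (9) at $\beta_*$ with $\xi=-X^\top(\epsilon+a_*\operatorname{sign}\epsilon)+(\|\epsilon\|_1+na_*)w$, where $w\in\partial N(\beta_*)$. Since $|w^\top v|\le N(v)$,

$$\|e\|_2/4\le\|H\epsilon\|_2+a_*\|H\operatorname{sign}\epsilon\|_2+\kappa(\|\epsilon\|_2+\sqrt n\,a_*).$$

Taking second moments and applying (C1) gives both bounds on $e$. The other bounds follow from $a\le a_*+\kappa\|e\|_2/\sqrt n$ and $\Lambda\le\sqrt{2nF(\beta_*)}\le\sqrt n\|\epsilon\|_2+na_*$. ∎

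Almost surely, the rows of $X_{ZA}$ are linearly independent. Otherwise $Y_I$ would lie in the range of some $X_{IA}$ with dependent rows, and there are finitely many such proper subspaces. It follows that (8) determines $u$ uniquely almost surely. Also, $Z=\emptyset$ almost surely on $\{\widehat\beta=0\}$.

Fix a nonempty union of groups $A$. Let $\Omega_A\subset\mathbb R^A$ be the open set on which all these groups are nonzero. On $\Omega_A$, let $w$ and $Q$ be the gradient and Hessian of $N$. For $u\in\mathbb R^n$, put

$$z=\operatorname{sign}(\operatorname{soft}_a(u)),\qquad I=\{j:z_j=0\},\qquad\widetilde X=X_A-zw^\top .$$

Then $\Lambda=z^\top u+a|I|$, and the coordinates $A$ of the inclusion in (8) read $\widetilde X^\top u=a|I|w$. Let $\chi$ be the indicator of the remaining conditions, namely $\|X_{G_l}^\top u\|_2\le\delta_l\Lambda$ for $G_l\subset S\setminus A$.

After any one row is deleted, $\widetilde Xv$ has norm at least $(\sqrt{1-h}-\kappa)\|X_Av\|_2$. So there is a set $\mathcal R$ of $m$ rows, avoiding any prescribed row, for which $\widetilde X_{\mathcal R}$ is invertible. Define a measure $\mathfrak m_\beta$ on $\{u:\widetilde X^\top u=a|I|w\}$ by

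$$\mathfrak m_\beta(du)=\frac{du_{\mathcal R^c}}{|\det\widetilde X_{\mathcal R}|} \tag{10}$$

on the piece with sign pattern $z$. This equals surface measure divided by $\det(\widetilde X^\top\widetilde X)^{1/2}$, so it does not depend on $\mathcal R$. Let $\phi$ be the standard normal density.

**Lemma A.2 (Joint Density).** On $\{\widehat\beta\in\Omega_A\}$, the law of $(\widehat\beta,u)$ is

$$\chi\,J\,\prod_j\phi\big(e_j+\operatorname{soft}_a(u_j)\big)\,\mathfrak m_\beta(du)\,d\beta, \tag{11}$$

where $(1-3\kappa)^2J_0(I)\le J\le(1+3\kappa)^2J_0(I)$ and $J_0(I)=\det(X_A^\top X_A+\Lambda Q)\det M_{II}$.

*Proof.* Fix $z$. On this piece, the map $(u,\beta)\mapsto(X_A\beta+\operatorname{soft}_a(u),\ \Lambda w-X_A^\top u)$ is the restriction of a smooth map with derivative

$$\begin{pmatrix}\operatorname{diag}(|z|)&\widetilde X\\-\widetilde X^\top&|I|ww^\top+\Lambda Q\end{pmatrix}.$$

Block elimination gives its determinant:

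$$J=\det\Gamma\,\det(X_{IA}\Gamma^{-1}X_{IA}^\top),\qquad\Gamma=\widetilde X^\top\widetilde X+|I|ww^\top+\Lambda Q .$$

Set the second component of the map to zero and solve for $u_{\mathcal R}$. By the Schur complement formula, the resulting map $(\beta,u_{\mathcal R^c})\mapsto Y$ has absolute Jacobian $J/|\det\widetilde X_{\mathcal R}|$. Almost every $Y$ has exactly one pair satisfying (8). The area formula therefore gives (11), after summing over $z$ and partitioning $\Omega_A$ according to an admissible $\mathcal R$.

If the rows of $X_{IA}$ are dependent, then $J=J_0(I)=0$. Otherwise, let the columns of $U$ be an orthonormal basis of $\ker X_{IA}$. Then

$$J=\det(X_{IA}X_{IA}^\top)\det(U^\top\Gamma U),$$

and $J_0(I)$ is the same expression with $\Gamma_0=X_A^\top X_A+\Lambda Q$ in place of $\Gamma$. The difference

$$\Gamma-\Gamma_0=nww^\top-X_A^\top zw^\top-wz^\top X_A$$

has rank at most two and satisfies $|v^\top(\Gamma-\Gamma_0)v|\le(\kappa^2+2\kappa)\|X_Av\|_2^2\le3\kappa\,v^\top\Gamma_0v$. The determinant bounds follow. ∎

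Put $T=(\widehat\beta,\Lambda)$ and $\mu_T=\mathrm{DPP}(K)$. Write $qM=VV^\top$, where $V$ has rows $v_j^\top\in\mathbb R^m$. Let $c_i(I)$ be the squared distance from $v_i$ to the span of $\{v_j:j\in I\}$. Since $\mu_T(I)\propto\det(qM_{II})$ and $M\preceq H$,

$$\mu_T(I\cup i)=c_i(I)\mu_T(I)\quad(i\notin I),\qquad0\le c_i(I)\le qh_i . \tag{12}$$

Note that $c_i(I)=0$ for $i\in I$. We show that the law of $Z$ nearly satisfies the identity in (12). Define the finite measures

$$\nu_1^i=\mathbb P\big(i\in Z,\ (T,Z\setminus i)\in\cdot\,\big),\qquad\nu_0^i=\mathbb E\big[c_i(Z)\,\mathbf 1\{(T,Z)\in\cdot\,\}\big].$$

Let $\mathcal B$ be the set of $\beta$ for which $\|e\|_\infty\le1/4$, $h\|e\|_2^2\le Cs\eta^2$ and $a\le CB$. Assumption 2.1 and Lemma A.1 give $\mathbb P(\widehat\beta\notin\mathcal B)\le2n^{-5}$.

**Lemma A.3 (Exchange of One Sample).** Put $\eta_i=C\eta+\tfrac12e_i^2\mathbf 1_{\mathcal B}$. There are measures $b_0^i\le\nu_0^i$ and $b_1^i\le\nu_1^i$, each of mass at most $Cn^{-5}$, such that

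$$\nu_1^i\le\exp(\eta_i)\,\nu_0^i+b_1^i,\qquad\nu_0^i\le\exp(\eta_i)\,\nu_1^i+b_0^i .$$

*Proof.* We change $u_i$ and compensate on samples whose residuals are far from zero. Neither measure charges $\{\widehat\beta=0\}$, so we may work on the sets $\Omega_A$.

**Step 1: compensating directions.** Put $\rho=1/(20\sqrt{\log n})$. For $j\ne i$, write $\epsilon_j=\epsilon_j'+\rho\epsilon_j''$ with independent $\epsilon_j'\sim\mathcal N(0,1-\rho^2)$ and $\epsilon_j''\sim\mathcal N(0,1)$. Set $\zeta_j=\operatorname{sign}(\epsilon_j')\mathbf 1\{|\epsilon_j'|>1\}$, and set $\zeta_i=\epsilon_i''=0$. Call $j$ an *anchor* if $\zeta_j\neq0$.

Let $W$ have rows $(|\zeta_j|x_j^\top,\zeta_j)$, and let $D=\operatorname{diag}(X^\top X,n)$. For $j\ne i$, the variable $\zeta_j$ is symmetric and is nonzero with probability at least $0.3$. Hence $\mathbb EW^\top W\succeq D/4$. The rows of $WD^{-1/2}$ have squared norm at most $2h\le2c_0^2/\log^3n$. By (C2), $W^\top W\succeq D/8$ except with probability $n^{-10}$. On that event, define

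$$\xi^{(1)}=W(W^\top W)^{-1}\binom{x_i}0,\qquad\xi^{(2)}=W(W^\top W)^{-1}\binom01 .$$

These vectors depend only on $\epsilon'$, are supported on the anchors, and have squared norm at most $8h$. They satisfy

$$X^\top\xi^{(1)}=x_i,\quad\zeta^\top\xi^{(1)}=0,\qquad X^\top\xi^{(2)}=0,\quad\zeta^\top\xi^{(2)}=1 . \tag{13}$$

**Step 2: two extended measures.** Adjoin a real variable $t$ to $(\widehat\beta,u,\epsilon')$ in two ways.

- For $\mathsf P_1$, restrict to $\{i\in Z\}$ and draw $t$ from the probability density $\phi(e_i+\operatorname{soft}_a(t))\mathbf 1\{|t|>a\}$.
- For $\mathsf P_0$, weight by $c_i(Z)$ and draw $t$ uniformly from $[-a,a]$.

Their images under the map to $(T,Z\setminus i)$ are $\nu_1^i$ and $\nu_0^i$. By Lemma A.2, their densities with respect to $\mathfrak m_\beta(du)\,dt\,d\beta\,\mathbb P(d\epsilon')$ are

$$p_1=\chi J\,\Pi\,\phi(e_i)\,\phi(e_i+\operatorname{soft}_a(t))\quad\text{on }|u_i|\le a<|t|,$$

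$$p_0=\chi J\,\Pi\,\frac{c_i(I)}{2a}\,\phi(e_i+\operatorname{soft}_a(u_i))\quad\text{on }|t|\le a<|u_i|.$$

Here $\Pi=\prod_{j\ne i}\rho^{-1}\phi(\epsilon_j'')$, with $\epsilon_j''=(e_j+\operatorname{soft}_a(u_j)-\epsilon_j')/\rho$.

Call a point *good* if $\beta\in\mathcal B$, $W^\top W\succeq D/8$, and

$$\max(|u_i|,|t|)\le a+6\sqrt{\log n},\qquad\rho\|\epsilon''\|_\infty\le\tfrac14,\qquad|\epsilon''^\top\xi^{(l)}|\le5\sqrt{8h\log n}\quad(l=1,2).$$

Gaussian tail bounds, together with the independence of $\epsilon'$ and $\epsilon''$, show that these conditions fail with probability at most $Cn^{-5}$ before weighting. The weight is at most $ha$. It is bounded by a constant on $\{a\le CB\}$, and $\mathbb E[ha\,\mathbf 1\{a>CB\}]\le Cn^{-10}$ by Lemma A.1 and Cauchy–Schwarz. Thus both measures give mass at most $Cn^{-5}$ to the points that are not good. Let $b_1^i$ and $b_0^i$ be the images of these parts.

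**Step 3: the exchange.** Keep $\beta$ and $\epsilon'$ fixed. Swap $u_i$ and $t$, and add to $u$ the vector

$$\xi=(u_i-t)\,\xi^{(1)}+\big(\max(|u_i|,a)-\max(|t|,a)\big)\,\xi^{(2)},$$

computed before the swap. This map is an involution, so it is injective.

At a good point, both coefficients are at most $CB\sqrt{\log n}$ in absolute value. Hence $\|\xi\|_2\le CB\sqrt{h\log n}\le1/4$. Every anchor satisfies

$$\zeta_jr_j=\zeta_j(\epsilon_j'+\rho\epsilon_j''-e_j)\ge1/2 .$$

The map therefore changes $r_j$ to $r_j+\xi_j$ for $j\ne i$ and preserves all these signs. By (13), it preserves $X^\top u$ and $\Lambda$. Consequently it preserves $\chi$, $T$, $Z\setminus i$, and the constraint defining $\mathfrak m_\beta$.

Use (10) with $i\notin\mathcal R$. The matrix $\widetilde X_{\mathcal R}$ is unchanged. In the free coordinates, the map swaps $(u_i,t)$ and translates the others by a function of $(u_i,t)$. It therefore preserves $\mathfrak m_\beta(du)\,dt$ on the good points.

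**Step 4: the density ratio.** The map pairs a point of $\mathsf P_0$ having zero set $I$ with a point of $\mathsf P_1$ having zero set $I\cup i$. We have $c_i(I)J_0(I)=qJ_0(I\cup i)$ and $q/(2a)=\phi(0)$. By Lemma A.2, either both densities vanish, or their log ratio has absolute value at most

$$C\kappa+\frac{e_i^2}2+\frac{|\epsilon''^\top\xi|}\rho+\frac{\|\xi\|_2^2}{2\rho^2}.$$

The last two terms are the change in $\log\Pi$, evaluated from the good member of the pair. Their sum is at most $CB\sqrt{h\log^3n}+CB^2h\log^2n\le C\eta$.

So the exchange sends the good part of either measure to a measure bounded by $\exp(\eta_i)$ times the other. Projecting to $(T,Z\setminus i)$ proves the lemma. ∎

**Lemma A.4 (Poincaré Inequality).** Let $\mu=\mu_T$ and $\nabla_if(I)=f(I\cup i)-f(I)$. For every function $f$,

$$\operatorname{Var}_\mu f\le\mathcal E(f):=\sum_I\sum_{i\notin I}\mu(I\cup i)\,(\nabla_if(I))^2 .$$

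*Proof.* By (12), the generator

$$\mathcal Af(I)=\sum_jc_j(I)\nabla_jf(I)-\sum_{j\in I}\nabla_jf(I\setminus j)$$

is reversible for $\mu$, with Dirichlet form $\mathcal E$. It is irreducible on the support of $\mu$, which is closed under taking subsets. For $i\notin I$,

$$\begin{aligned}-\nabla_i\mathcal Af(I)={}&\nabla_if(I)+\sum_j\big(c_j(I)-c_j(I\cup i)\big)\nabla_jf(I)\\&+\sum_{j\in I}\nabla_i\nabla_jf(I\setminus j)-\sum_jc_j(I\cup i)\nabla_i\nabla_jf(I).\end{aligned}$$

Multiply by $\mu(I\cup i)\nabla_if(I)$ and sum over $I$ and $i\notin I$. The left side becomes $\mathbb E_\mu(\mathcal Af)^2$, and the first term becomes $\mathcal E(f)$. After reindexing the third term by $I\setminus j$, the last two terms combine to

$$\sum_I\sum_{i,j\notin I,\ i\ne j}\mu(I\cup\{i,j\})\,(\nabla_i\nabla_jf(I))^2\ge0 .$$

Let $P_I$ project onto the orthogonal complement of $\{v_j:j\in I\}$. Then

$$c_i(I)\big(c_j(I)-c_j(I\cup i)\big)=(v_i^\top P_Iv_j)^2 .$$

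This matrix in $(i,j)$ is positive semidefinite by the Schur product theorem, so the second term is also nonnegative. Thus $\mathbb E_\mu(\mathcal Af)^2\ge\mathcal E(f)$. Every nonzero eigenvalue of $-\mathcal A$ is therefore at least one. ∎

**We now prove Theorem 3.1.** Let $\nu_T=\mathcal L(Z\mid T)$. With respect to $\mathcal L(T)$ times counting measure on sets $I\not\ni i$, the measures $\nu_1^i$ and $\nu_0^i$ have densities $\nu_T(I\cup i)$ and $c_i(I)\nu_T(I)$. We identify measures with their densities.

Note that $\eta_i\le1$. Applying Lemma A.3 to whichever density is larger gives

$$|\nu_1^i-\nu_0^i|\le C\eta_i\nu_0^i+b_0^i+b_1^i,\qquad\Big(\sqrt{\nu_1^i}-\sqrt{\nu_0^i}\Big)^2\le C\eta_i^2\nu_0^i+2(b_0^i+b_1^i). \tag{14}$$

Since $\sum_ih_i=s$ and $e_i^2\le h\|e\|_2^2$, the definition of $\mathcal B$ gives

$$\sum_ih_i\eta_i^2\le Cs\eta^2,\qquad\sum_ih_i\eta_i\le Cs\eta,\qquad\eta_i\le C(\eta+s\eta^2). \tag{15}$$

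The middle bound follows from the first by Cauchy–Schwarz.

*Part (b).* The rows of $X_{ZA}$ are independent, so $\nu_T\ll\mu_T$. Apply Lemma A.4 to $f=\sqrt{\nu_T/\mu_T}$. Cauchy–Schwarz and (12) give

$$d_{\rm TV}^2(\nu_T,\mu_T)\le1-\Big(\sum_I\sqrt{\nu_T(I)\mu_T(I)}\Big)^2=\operatorname{Var}_{\mu_T}f\le\sum_i\sum_{I\not\ni i}\Big(\sqrt{\nu_1^i}-\sqrt{\nu_0^i}\Big)^2 .$$

Take expectations and use (14), (15), $c_i\le qh_i$ and $\mathbb Eq\le C\tau$. This yields

$$\mathbb E\,d_{\rm TV}^2(\nu_T,\mu_T)\le C(s\tau\eta^2+n^{-4}), \tag{16}$$

which implies (b).

*Part (c).* By (14) and (15),

$$|\mathbb P(i\in Z)-\mathbb Ec_i(Z)|\le C\tau h_i(\eta+s\eta^2)+Cn^{-5}.$$

By (12), $\sum_I\mu_T(I)c_i(I)=K_{ii}$. Hence $|\mathbb Ec_i(Z)-\mathbb EK_{ii}|\le h_i\,\mathbb E[q\,d_{\rm TV}(\nu_T,\mu_T)]$. Cauchy–Schwarz, (16) and $n^{-2}\le\eta$ complete this part.

*Part (a).* Put $c(I)=\sum_ic_i(I)=\operatorname{tr}(P_IV^\top V)$. Since $V^\top V\preceq qI_m$ and $P_Z$ has rank $m-|Z|$,

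$$0\le q(m-|Z|)-c(Z)\le q(m-\operatorname{tr}M). \tag{17}$$

Let $\varphi$ be a function of an integer, possibly depending on $T$, with $|\varphi|\le1$. Integrate $\varphi(|I|+1)$ against $\sum_i(\nu_1^i-\nu_0^i)$. By (14) and (15),

$$\mathbb E\big[|Z|\varphi(|Z|)-c(Z)\varphi(|Z|+1)\big]\le C(\eta s\tau+n^{-4}). \tag{18}$$

Choose $(1+q)\varphi(j)$ to be $(j-\theta m)/\sqrt{\theta m}$ truncated to $[-1,1]$, and take $\varphi=0$ if $\widehat\beta=0$. The identity $j-q(m-j)=(1+q)(j-\theta m)$ gives

$$\big(j-q(m-j)\big)\varphi(j)\ge|j-\theta m|-\sqrt{\theta m}.$$

Also, $q(m-j)\big(\varphi(j+1)-\varphi(j)\big)\le\sqrt{\theta m}$ for $0\le j\le m$. Together with (17), these show that the integrand in (18) is at least

$$\big||Z|-\theta m\big|-2\sqrt{\theta m}-\theta(m-\operatorname{tr}M).$$

Finally, $\mathbb E\sqrt{\theta m}\le\sqrt{s\,\mathbb Eq}\le C\sqrt{s\tau}$. ∎

## B Proof of Propositions 2.4 and 3.2

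We use the primal-dual witness method (Wainwright, 2009). Let $(\widehat\beta,u)$ solve the restricted conditions (8). The subgradient inequality for the full objective gives, for every $\beta\in\mathbb R^p$,

$$F(\beta)\ge F(\widehat\beta)+\sum_{G_l\not\subset S}\big(\delta_l\Lambda-\|X_{G_l}^\top u\|_2\big)\|\beta^l\|_2 .$$

Every minimizer is therefore supported in $S$ whenever

$$\|X_{G_l}^\top u\|_2<\delta_l\Lambda\quad\text{for all }G_l\not\subset S. \tag{19}$$

All events below hold with probability $1-O(n^{-7})$.

**Deterministic design.** Here $h\le Cs/n$, $\kappa\le C\delta\sqrt s$ and $B=O(1)$. Thus $s\eta^2\le Cs^2(\log^3n+\log p)/n\to0$. Lemma A.1 gives $\|e\|_2^2\le Cs\log p$. It follows that

$$\|e\|_\infty\le\sqrt h\,\|e\|_2=o(1),\qquad a\le C\delta\sqrt s=o(1),\qquad\Lambda\ge\|\epsilon\|_1-\sqrt n\|e\|_2\ge n/2 .$$

For a column $x$ outside $S$, put $x^\perp=(I_n-H)x$. Then $\|x^\perp\|_2\le\sqrt n$. Irrepresentability gives $\|x^\perp\|_\infty\le C$ and

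$$|x^\top u|\le(1-\alpha)\delta\Lambda+|u^\top x^\perp| .$$

We have $u_j=r_j+a\operatorname{sign}\epsilon_j$ unless $|\epsilon_j|\le|e_j|$, in which case the two sides differ by at most $2a$. With $t=(s\log p/n)^{1/3}$, a binomial tail bound shows that the number of exceptional indices is at most

$$\#\{j:|\epsilon_j|\le t\}+\|e\|_2^2/t^2\le Cnt .$$

Since $r^\top x^\perp=\epsilon^\top x^\perp$, Gaussian and Hoeffding bounds give, for all columns simultaneously,

$$|u^\top x^\perp|\le4(1+a)\sqrt{n\log p}+Cant .$$

The last term is $o(\delta n)$, because $(\sqrt s\,t)^3=s^{5/2}\log p/n\to0$. The right side is eventually less than $\alpha\delta n/2$, which proves (19).

**Random design.** The classic case has $k=1$, $g=s$ and $L=p$. Put $d=s+g\log L$. Then $d\ge\log p\ge\log n$ and $d\log^3n=o(n)$.

The singular values of $X_S$ lie in $[\sqrt n/2,2\sqrt n]$ except with exponentially small probability, and the same holds after deleting any row (Vershynin, 2018, Theorem 4.6.1). With (C1), this gives $h\le C(s+\log n)/n$ and $n\kappa^2\le Cng\delta^2\le Cd$. Hence $\eta^2\le Cd\log^3n/n\to0$.

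Lemma A.1 gives $\|r-\epsilon\|_2=o(\sqrt n)$, so $\|r\|_1\ge c_*\sqrt n\|r\|_2$. Since $\|u\|_2\le\|r\|_2+a\sqrt n$, we obtain $\Lambda\ge c_*\sqrt n\|u\|_2$. The columns outside $S$ are independent of $u$. Thus $X_{G_l}^\top u/\|u\|_2$ has conditionally independent coordinates satisfying the hypothesis of (C1).

In the classic case, $c_*\sqrt n\,\delta=4\sqrt{\log p}$, so a sub-Gaussian union bound contributes at most $2p^{-7}$ to the failure probability of (19). In the group case, $(c_*\sqrt n\,\delta)^2=12k+36\log L$. Applying (C1) with $t=3k+12\log L$ gives a contribution of at most $L^{-11}e^{-3k}\le Cp^{-11}$.

It remains to bound $\|e\|_\infty$. Let $\beta^{(i)}$ be the restricted minimizer computed without sample $i$. Lemma A.1 gives $\|\beta^{(i)}-\beta_*\|_2^2\le Cd/n$ and $N(\beta^{(i)})\le C$. Since $x_i$ is independent of $\beta^{(i)}$,

$$|x_i^\top(\beta^{(i)}-\beta_*)|\le C\sqrt{d\log n/n}=o(1).$$

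At $\beta^{(i)}$, every subgradient of the $i$th summand of $F$ is a subgradient of $F$. Therefore (9) gives

$$|x_i^\top(\widehat\beta-\beta^{(i)})|\le4\sqrt h\Big(\sqrt h+\frac\kappa{\sqrt n}\Big)\Big(|Y_i-x_i^\top\beta^{(i)}|+N(\beta^{(i)})\Big)\le Ch\sqrt{\log n}=o(1).$$

These bounds hold for all $i$ simultaneously. By Markov's inequality, the failure probability conditional on $X$ is at most $n^{-5}$, except on a set of designs of probability $O(n^{-2})$. ∎

## C Proof of Corollaries 2.5, 2.6 and 3.3

We treat groups, which include the case $k=1$. Put $\varrho=\min_{G_l\subset S}\|\beta_*^l\|_2/\delta\to\infty$. The hypotheses give $\kappa^2+s/n\le Cg\delta^2$ and $a_*\ge\varrho g\delta^2$. By Lemma A.1, $\mathbb E\|\widehat\beta-\beta_*\|_2^2\le Cg\delta^2$. Consequently,

$$\mathbb E|a-a_*|\le Cg\delta^2=o(a_*),\qquad\tau\sim a_*\asymp\theta_* .$$

In particular, $\mathbb E|\theta-\theta_*|=o(\theta_*)$ and $s\tau\asymp\lambda$.

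The expected number of groups in $S$ with $\|\widehat\beta^l\|_2<\varrho\delta/2$ is at most $Cg/\varrho^2=o(g)$. So $m/s\to1$ in probability. On every other group, $\|Q^l\|\le2/\varrho$. Let $\gamma>0$ be a constant with $X^\top X\succeq n\gamma I_s$. Since $\Lambda=O_{\mathbb P}(n)$,

$$m-\operatorname{tr}M\le\operatorname{tr}\big[(n\gamma I_m+\Lambda Q)^{-1}\Lambda Q\big]=o_{\mathbb P}(s).$$

The left side lies in $[0,s]$. Cauchy–Schwarz and bounded convergence therefore give $\mathbb E[\theta(m-\operatorname{tr}M)]=o(\lambda)$.

If $\lambda\to\infty$, Theorem 3.1(a) yields $\mathbb E\big||Z|-\theta m\big|=o(\lambda)$. Since $\theta m/\lambda\to1$ in probability, (a) follows.

If $\lambda\to\lambda_0$, the bound in Theorem 3.1(b) tends to zero. The eigenvalues of $K$ are at most $\theta\to0$. Also $\theta\operatorname{tr}M\le\operatorname{tr}K\le\theta m$, so $\operatorname{tr}K\to\lambda_0$ in probability. The Poisson limit theorem for independent Bernoulli variables proves (b).

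For Corollary 2.5(c), note that $K_{ii}\le\theta h_i$, with equality on $\{A=S\}$. Cauchy–Schwarz gives $\mathbb E[\theta\,\mathbf 1\{A\ne S\}]=o(\theta_*)$. Hence $\mathbb EK_{ii}=(1+o(1))\theta_*h_i$, and Theorem 2.2(c) applies.

Finally, if $|\beta_{*j}|=R/\sqrt s$ on $S$, then $a_*=R\delta\sqrt g\to0$ and $\varrho=R/(\delta\sqrt g)\to\infty$. Thus $\lambda\sim\sqrt{2/\pi}\,Rs\delta\sqrt g$. Substituting the two choices of $\delta$ gives (6) and (7). ∎

## D Proof of Proposition 4.1

By Assumption 2.1, it suffices to prove the statement almost surely for the restricted minimizer. If $A=\emptyset$, it holds because $Y_i\ne0$ almost surely.

Otherwise, use (11) with $i\notin\mathcal R$. It shows that $(\widehat\beta_A,u_i)$ has a Lebesgue density on $\Omega_A\times\mathbb R$. Fix $x\in\mathcal X^A$ different from the selected feature vector $x_{iA}$. The equation $x^\top\widehat\beta_A=Y_i$ is equivalent to

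$$(x-x_{iA})^\top\widehat\beta_A=\operatorname{soft}_a(u_i).$$

For almost every $\widehat\beta_A$, the left side is nonzero, and then exactly one value of $u_i$ satisfies the equation. This event therefore has probability zero. A countable union over $i$, $A$ and $x$ leaves $x_{iA}$ as the only possible solution, and it is a solution exactly when $i\in Z$. ∎
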